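# Blind separation and deconvolution of dependent sign-symmetric sources by nonlinear autocorrelation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation (BSS); Blind deconvolution; Nonlinear autocorrelation; Dependent sources; Reflection groups

**Abstract.** Blind deconvolution and blind source separation (BSS) usually rest on independence, over time or across sources. We replace independence by sign symmetry: the signs of the source samples are fair coin tosses, while their magnitudes may depend on one another in any way. For stationary, totally ergodic sources of this kind and any invertible convolutive mixing, we give a necessary and sufficient condition for identifiability up to order, scale and delay. No moments are assumed. If no source is i.i.d., every further ambiguity is instantaneous and comes from an orthogonal group or a finite reflection group containing $-\mathbf I$. Under additional moment, smoothness and nondegeneracy conditions, square autocorrelation reduces the deconvolution to linear least squares, and a fixed-point algorithm recovers the sources from every starting point. For exponentially decaying filters and geometrically mixing sources with more than eight moments, its error from $T$ samples is $O_P(T^{-1/2}\log^6T)$.

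## 1. Introduction

BSS seeks to recover unobserved signals from their mixtures by exploiting some statistical property of the signals. In acoustics, communications and econometrics the mixing is convolutive. One must then undo both the mixing across sources and the filtering over time.

Instantaneous mixtures can be separated using non-Gaussianity [4], linear autocorrelation [1], nonstationary variance [10] or nonlinear autocorrelation [18,19]. Dependent variances can be allowed under rank or genericity conditions [11,12,15]; in particular, Mesters and Zwiernik [15] treat moment and cumulant tensors that are invariant under sign changes. For convolutive mixtures, second-order nonstationarity separates the sources up to an unknown filter [16]. The standard results that also identify this filter assume inputs that are independent over time [2,3,7,13], or independent up to a finite moment order [21].

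Shi and Zhang [19] test their nonlinear autocorrelation algorithm on autoregressive signals whose signs have been randomized. These signals are white, have Gaussian marginals and are not independent over time, so the deconvolution results above do not apply to them. The same paper suggests that the form of the nonlinearity matters little. We ask how much follows from random signs and nonlinear autocorrelation alone, with no independence between sources and no restriction to instantaneous mixing.

In this paper we settle the identifiability question for stationary, totally ergodic, sign-symmetric sources and invertible mixing. The filter need not be causal, rational or minimum phase, and the sources need no moments. If each source has any temporal dependence at all, the mixture can be deconvolved, and Theorem 1 lists all remaining ambiguities. Theorem 2 gives the exact condition for uniqueness, allowing i.i.d. sources too. Under stronger assumptions, which include square autocorrelation in every source, Theorems 3 and 4 give a convex objective and a stable, globally convergent algorithm.

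Two ideas come from elsewhere. Isometric reflections are used to study unconditional bases of Banach spaces in [17,20], and our lemmas adapt that approach to stationary random variables without moments. Multiplying cumulants by a lag to obtain linear equations is the basis of polycepstral equalization of a scalar i.i.d. input [8]. Our objective combines this with the minimum-spread idea used for Wannier functions [14].

## 2. Nonlinear autocorrelation to convolutive BSS

### 2.1. Mixing model

The sensor signals are

$$\mathbf x(t)=\sum_{\tau\in\mathbb Z}\mathbf A_\tau\,\mathbf s(t-\tau),\qquad \mathbf s(t)=(s_1(t),\ldots,s_n(t))^{\mathrm T},\tag{1}$$

with unknown real matrices $\mathbf A_\tau$. For $a=(i,t)$ we write $s_a=s_i(t)$ and call it a *sample*. Let $\theta$ be the time shift. Let $L(\mathbf s)$ be the closure in probability of the finite linear combinations of the samples. Convergence in probability is measured by $\rho(\xi)=E\{\min(|\xi|,1)\}$. We assume throughout:

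- **(A1) Sign symmetry.** Changing the sign of any one sample leaves the law of the whole process unchanged. No source is identically zero.
- **(A2) Total ergodicity.** The process $\mathbf s$ is stationary, and $\theta^\nu$ is ergodic for every $\nu\ge1$.
- **(A3) Invertibility.** The series (1) converges in probability, and $L(\mathbf x)=L(\mathbf s)=:L$.

Condition (A1) holds whenever arbitrary magnitudes are multiplied by independent fair signs. It covers stochastic volatility and GARCH models with independent symmetric innovations, arbitrary volatility spillovers and no leverage effect. Every stationary mixing process satisfies (A2). For finite variances, (A3) holds if the filter is square summable and has full column rank at almost every frequency.

A *solution* is a vector process $\mathbf y$ with $y_j(t)=\theta^ty_j(0)\in L$ that satisfies (A1) and $L(\mathbf y)=L$. Any other model (A1)–(A3) for the law of $\mathbf x$ yields a solution when its inverse filter is applied to $\mathbf x$. The model is *identifiable* if every solution equals $\mathbf s$ up to the order, scales and delays of its components.

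### 2.2. Identifiability analysis

Call a linear bijection $\sigma$ of $L$ a *symmetry* if $\sigma\xi$ has the law of $\xi$ for all $\xi\in L$. By the Cramér–Wold device, symmetries preserve joint laws. The shift is a symmetry. A nonzero $\alpha\in L$ is a *root* if

$$\sigma_\alpha\xi=\xi-2\alpha^*(\xi)\alpha$$

is a symmetry for some linear functional with $\alpha^*(\alpha)=1$. Symmetries carry roots to roots. Roots $\alpha,\beta$ are *orthogonal* if $\alpha^*(\beta)=0$. Note that every $\xi\in L$ has a symmetric law, and that for $\xi\ne0$ the variable $c\xi$ has this law only if $|c|=1$.

**Lemma 1.**

(a) *Every finite-dimensional $F\subset L$ has an inner product such that $\alpha^*(\xi)=\langle\alpha,\xi\rangle/\langle\alpha,\alpha\rangle$ for all $\xi\in F$ and all roots $\alpha\in F$. Hence $\alpha^*$ is unique and orthogonality is a symmetric relation.*

(b) *Suppose that roots span $F$. Let $\Gamma_F$ be the closed group generated on $F$ by the reflections in all its roots. Let $F^0\subset L$ be the common kernel of their functionals. Then $L=F\oplus F^0$, and every element of $\Gamma_F$, extended by the identity on $F^0$, is a symmetry.*

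(c) *The samples of a solution are pairwise orthogonal roots, and $\xi=\sum_by_b^*(\xi)y_b$ in probability for every $\xi\in L$. Conversely, any family of pairwise orthogonal roots is sign-symmetric.*

**Proof.** (a) Fix a norm on $F$. The function $\rho$ is continuous, positive on the unit sphere and nondecreasing along rays. So $\{\xi\in F:\rho(\xi)<\epsilon\}$ is a bounded neighborhood of zero for small $\epsilon$. It is invariant under the symmetries that map $F$ onto itself, which therefore form a bounded group on $F$. Averaging over its compact closure gives an invariant inner product. The isometry $\sigma_\alpha$ negates $\alpha$ and fixes a hyperplane, which must be $\alpha^\perp$.

(b) Applying (a) to $F+\mathbb R\xi$ decomposes any $\xi$ as required. Products of the reflections fix $F^0$, and limits of such products preserve laws.

(c) Flipping $y_b$ preserves the law of every finite linear combination of samples. It therefore extends by continuity to a reflection of $L$ that fixes the other samples. If $\sigma_S$ flips a finite set $S$, then

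$$P_S\xi:=\sum_{b\in S}y_b^*(\xi)y_b=(\xi-\sigma_S\xi)/2,$$

so $\rho(P_S\xi)\le2\rho(\xi)$. As $S$ increases, $P_S\xi\to\xi$ on a dense set and hence everywhere. Conversely, $\sigma_\alpha$ negates $\alpha$ and fixes all roots orthogonal to it. □

Join two roots when they are not orthogonal. The samples $s_a$ in one connected component form a *block*. The shift permutes the blocks. The *support* of $\xi$ is the set of samples with $s_a^*(\xi)\ne0$. By Lemma 1(c), every root has nonempty support contained in one block.

If a finite connected set of roots spans $F$, then $\Gamma_F$ is irreducible, because an invariant subspace either contains a given root or is orthogonal to it. We use two published facts about irreducible reflection groups in dimension $r$.

- **(R1)** An infinite closed irreducible subgroup of $O(r)$ that is topologically generated by reflections equals $O(r)$ [6].
- **(R2)** The finite ones are $A_r,B_r,D_r,I_2(m),H_3,H_4,F_4,E_6,E_7,E_8$ [9]. For $r\ge9$ only the first three occur. In orthonormal coordinates their root directions are $e_p-e_q$ for $A_r$ (inside $\mathbb R^{r+1}$), $e_p\pm e_q$ for $D_r$, and $e_p\pm e_q$ together with $e_p$ for $B_r$. For $r\ge5$, nonorthogonal roots have squared cosine at least $1/4$. A group has $r$ orthogonal roots exactly when it contains $-\mathbf I$, and these groups are

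$$A_1,\quad B_r\ (r\ge2),\quad D_r\ (r\ge4\text{ even}),\quad I_2(m)\ (m\ge6\text{ even}),\quad H_3,\ H_4,\ F_4,\ E_7,\ E_8.\tag{2}$$

By Bessel's inequality, a root of any of the finite groups in (R2) is nonorthogonal to at most four members of an orthogonal family of its roots.

**Lemma 2.** *Let $B$ be an infinite block. There is an i.i.d. family $(f_p)$ that has the same linear span as $B$ and is independent of the samples outside $B$, such that one of the following holds.*

(i) *The $f_p$ are Gaussian and are multiples of the samples in $B$.*

(ii) *The roots of the component are the nonzero multiples of $f_p$ and $f_p\pm f_q$, $p\ne q$. If a sample is a multiple of $f_p\pm f_q$, then a sample of another source is a multiple of $f_p\mp f_q$.*

*In both cases, every source that meets $B$ is i.i.d.*

**Proof.** The block contains two samples of one source, so some $\theta^\nu$, $\nu\ge1$, maps its component onto itself. Let $\mathcal F$ be the family of spans, of dimension at least nine, of finite connected sets of roots in the component. Any finitely many roots of the component lie in a member of $\mathcal F$.

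*Case 1: some $\Gamma_F$ is infinite.* By (R1), $\Gamma_{F'}$ is the full orthogonal group for every $F'\supset F$ in $\mathcal F$. Hence all nonzero finite combinations of samples in $B$ are roots. The samples can also be rescaled to have a common law. Let $f_p$ be the rescaled samples.

*Case 2: every $\Gamma_F$ is finite.* Then every root of the component has at most four samples in its support. Fix $s_a\in B$ and a root $\beta$ neither parallel nor orthogonal to it. Take any $F\in\mathcal F$ containing the support of $\beta$, with coordinates as in (R2).

If $s_a$ is parallel to some $e_p$, the type is $B$. Otherwise $s_a$ is parallel to some $e_p\pm e_q$. Then $\beta$ involves exactly one of $p,q$, so it is not orthogonal to $e_p\mp e_q$. The same must be true of some sample $s_b$ in its support. This sample is orthogonal to $s_a$, so

$$s_b\ \text{is parallel to}\ e_p\mp e_q.\tag{3}$$

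Thus all sufficiently large members of $\mathcal F$ have type $B$ or $D$.

We next show that their coordinate axes are consistent. Let $F\subset F'$ have these types. By irreducibility, their inner products agree on $F$ after scaling. The roots $e_1+e_j$, $j\ge2$, of $F$ make angles of $60^\circ$ with one another. In $F'$ they therefore have the form $\pm e'_p\pm e'_q$, and any two share exactly one signed coordinate. More than three distinct, pairwise intersecting pairs have a common element. So, after relabeling and changing signs,

$$e_1+e_j=e'_1+e'_j\qquad(j\ge2).$$

The root $e_1-e_2$ has inner product one with these vectors for $j\ge3$ and zero for $j=2$. It must equal $e'_1-e'_2$, which gives $e_j=e'_j$ for all $j$.

Choose one $f_p$ on each of these axes, scaled to have a common law. Each $f_p$ is half a sum of two roots, so it has finite support. Since the axes are determined by the roots, any shift that preserves the component permutes the $\pm f_p$.

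*Independence in both cases.* We have $\theta^{k\nu}f_p=\pm f_{p_k}$, and the $p_k$ are distinct because $f_p$ has finite support. Let $Z$ be a bounded function of finitely many $f_q$, $q\ne p$, and finitely many samples outside $B$. For all large $k$, the reflection in $f_p-\theta^{k\nu}f_p$ exchanges these two variables and fixes the arguments of $Z$. For bounded measurable $G$ this gives

$$E\{G(f_p)Z\}=E\{G(\theta^{k\nu}f_p)Z\}.$$

Averaging over $k$ and using (A2), we obtain $E\{G(f_p)Z\}=E\{G(f_p)\}E\{Z\}$. So the $f_p$ are i.i.d. and independent of the samples outside $B$. In particular, each $f_p$ is a root.

In Case 1, a pair $(f_p,f_q)$ has independent coordinates and a rotation-invariant law. It is Gaussian by Maxwell's theorem.

In Case 2, suppose that the samples in (3) belonged to one source. The shift taking $s_a$ to $s_b$ would then permute $\{\pm f_p,\pm f_q\}$, which is impossible for vectors of finite support. This proves (ii).

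Finally, every sample of a source meeting $B$ lies in a shift of $B$. It is a function of one or two of the independent variables of that block, and no other sample of the same source involves them. The source is therefore i.i.d. □

A source fails to be i.i.d. as soon as $G(s_i(t))$ and $G(s_i(t-\tau))$ are correlated for one function $G$ and one lag $\tau\ne0$. The first theorem applies whenever each source has such a nonlinear autocorrelation, whatever $G$ and $\tau$ may be.

**Theorem 1.** *Let (A1)–(A3) hold, and let no source be i.i.d. After delaying and rescaling, the sources split into disjoint sets $J$ with the following properties.*

(a) *Each $J$ has a group $\Gamma_J$, which is $O(|J|)$ or one of the groups (2). Applying a matrix of $\Gamma_J$ to $\mathbf s_J(t)$ at a single time leaves the law of $\mathbf s$ unchanged.*

(b) *Up to order, scales and delays, the solutions are exactly the processes*

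$$\mathbf y_J(t)=\mathbf Q_J\,\mathbf s_J(t),$$

*where each $\mathbf Q_J$ is an orthogonal matrix whose rows are root directions of $\Gamma_J$.*

*Every group named in (a) occurs.*

**Proof.** By Lemma 2 all blocks are finite. A block containing two samples of one source would be invariant under a nonzero shift, hence infinite. So, after delaying the sources, the blocks are the sets $\{s_j(t):j\in J\}$.

Let $F_J$ be the span of such a block at time zero. It contains all roots of its component. Rescale the sources so that these samples are orthonormal, and put $\Gamma_J=\Gamma_{F_J}$. This group is irreducible and contains all sign changes. Statement (a) follows from (R1), (R2) and Lemma 1(b).

Each sample of a solution is a root. After delays, each $y_j(0)$ therefore lies in one $F_J$. By Lemma 1(c), those lying in $F_J$ are orthogonal and span it. Conversely, orthogonal bases of roots in the $F_J$, together with their shifts, form a solution. This proves (b). Examples for all the groups are constructed in Section 3.2. □

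**Theorem 2.** *Under (A1)–(A3), the model is identifiable if and only if neither of the following occurs.*

(a) *Some source is Gaussian white noise independent of the other sources.*

(b) *For some $k\in\{2,3,4\}$, there is a vector $\boldsymbol\xi$ of $k$ samples from distinct sources such that the law of $\mathbf s$ is unchanged when these samples alone are replaced by $(\mathbf I-2\mathbf u\mathbf v^{\mathrm T})\boldsymbol\xi$. Here $\mathbf u,\mathbf v$ are fixed vectors, $\mathbf v^{\mathrm T}\mathbf u=1$, and $\mathbf v$ has no zero entry.*

**Proof.** Condition (b) says that some root $\alpha=\mathbf v^{\mathrm T}\boldsymbol\xi$ is supported on two, three or four samples from distinct sources.

If (a) holds, an all-pass filter other than a signed delay, applied to that source, gives a new solution. If (b) holds, take the rescaled samples in $\boldsymbol\xi$ as an orthonormal basis $e_1,\ldots,e_k$. Its image under $\sigma_\alpha$ is an orthogonal basis of roots. This basis is new unless $\sigma_\alpha$ is a signed permutation. In that case $k=2$ and $\alpha$ is parallel to $e_1\pm e_2$, so $\alpha,\sigma_{e_2}\alpha$ form a new basis. The shifts of the new basis, together with the other sources, form a new solution.

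Now suppose that neither condition holds. A finite block with more than one sample has a root with two, three or four samples in its support, by (R1) and (R2). These belong to distinct sources. So all finite blocks are singletons.

Consider an infinite block. Case (i) of Lemma 2 would give (a), so case (ii) applies. No sample is a multiple of $f_p\pm f_q$, since the root $f_p$ would give (b). Thus the $f_p$ are multiples of the samples. They belong to one source, since otherwise some $f_p+f_q$ would give (b).

It follows that the only roots not parallel to a sample are multiples of some $s_i(t)\pm s_i(t+\tau)$. Such a root is not orthogonal to its own shift by $\tau$, so it cannot be a sample of a solution. Every sample of a solution is therefore a multiple of a source sample. Lemma 1(c) makes this correspondence a bijection. □

When fourth moments exist, we scale the sources to unit variance and define the square correlations

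$$c_{ij}(\tau)=\operatorname{Cov}\big(s_i(0)^2,\ s_j(\tau)^2\big).$$

Call sources $i\ne j$ *twins* if, for some integer $d$,

$$c_{ii}(\tau)=c_{jj}(\tau)=c_{ij}(\tau+d)\qquad\text{for all }\tau\ne0.$$

Since $c_{ij}(\tau)=c_{ji}(-\tau)$, they are twins whenever some choice of delays gives

$$c_{il}(\tau)=c_{jl}(\tau)\qquad\text{for all }l\text{ and all }\tau\ne0.\tag{4}$$

**Corollary 1.** *Let (A1)–(A3) hold with finite fourth moments. If no source is i.i.d. and there are no twins, the model is identifiable.*

**Proof.** In Theorem 1, the symmetric matrix $E\{\mathbf s_J(0)\mathbf s_J(0)^{\mathrm T}Z\}$ commutes with $\Gamma_J$ for $Z=1$ and for $Z=s_l(\tau)^2$, $\tau\ne0$. By irreducibility it is scalar. Hence any two sources in $J$ satisfy (4), and every $J$ is a singleton. □

### 2.3. Objective function

For a real matrix filter $\mathbf B$, write

$$\mathbf B(\omega)=\sum_\tau\mathbf B_\tau e^{-\mathrm i\omega\tau},\qquad \dot{\mathbf B}_\tau=\tau\mathbf B_\tau,\qquad \|\mathbf B\|^2=\sum_\tau\|\mathbf B_\tau\|_F^2 .$$

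Let $\mathcal H$ be the Sobolev algebra of filters with $\|\mathbf B\|_{\mathcal H}^2=\|\mathbf B\|^2+\|\dot{\mathbf B}\|^2<\infty$. From now on a star on a filter or an operator denotes its adjoint. We add three assumptions.

- **(B1)** The sources have unit variances and finite fourth moments, and $\sum_\tau\tau^2c_{ij}(\tau)^2<\infty$ for all $i,j$.
- **(B2)** The filter $\mathbf A\in\mathcal H$ is square and invertible at every frequency.
- **(B3)** Every source has square autocorrelation, that is, $\gamma:=\min_i\sum_{\tau\ge1}c_{ii}(\tau)^2>0$.

By (A1) the sources are white, so $\mathbf x$ has spectrum $\mathbf S=\mathbf A\mathbf A^*$. After whitening by $\mathbf V=\mathbf S^{-1/2}$, the mixing filter $\mathbf U=\mathbf V\mathbf A\in\mathcal H$ is unitary at each frequency. Its *group delay* is $\mathbf g_U=\dot{\mathbf U}\mathbf U^*$. It lies in the real Hilbert space $\mathcal G$ of square summable filters with $\mathbf g_{-\tau}=\mathbf g_\tau^{\mathrm T}$. We take the group delay as the unknown.

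Fourth cumulants form an array $C(a_1,a_2,a_3,a_4)$ that is invariant under a common time shift. Let $\|C\|^2$ be the sum of its squared entries, counting each shift class once. Let $DC=(t_1-t_2)C$, where $t_j$ is the time of $a_j$, and put $\|C\|_D^2=\|C\|^2+\|DC\|^2$. We write $\mathbf B_{[j]}C$ for the filter applied to the $j$th index and $\mathbf B^{\otimes4}C$ for the filter applied to all four.

For $j=1,2$, fix the time of the other of these two indices. Young's inequality and the bound $\sum_t(1+t^2)^{-1}<4$ then give

$$\|\mathbf B_{[j]}C\|\le2\|\mathbf B\|\,\|C\|_D.\tag{5}$$

The operator $D$ commutes with filters on the last two indices, and

$$D\mathbf B_{[1]}=\mathbf B_{[1]}D+\dot{\mathbf B}_{[1]},\qquad D\mathbf B_{[2]}=\mathbf B_{[2]}D-\dot{\mathbf B}_{[2]}.\tag{6}$$

Let $C_s$ be the cumulant array of the sources and $C=\mathbf U^{\otimes4}C_s$ that of the whitened data. We propose the least-squares problem

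$$\min_{\mathbf g\in\mathcal G}\ \Psi(\mathbf g)=\|DC-\mathcal M\mathbf g\|^2,\qquad \mathcal M\mathbf g=(\mathbf g_{[1]}-\mathbf g_{[2]})C.\tag{7}$$

**Theorem 3.** *Let (A1) and (B1)–(B3) hold. Regard $\mathbf h=\mathbf U^*(\mathbf g-\mathbf g_U)\mathbf U$ as a symmetric matrix $(h_{ab})$ indexed by samples, and let $\boldsymbol\Delta$ be the diagonal part of its lag-zero coefficient. Then*

$$\Psi(\mathbf g)=\Psi_0(\boldsymbol\Delta)+\sum_{a=(i,0)}\ \sum_{b\ne a}w_{ab}h_{ab}^2,\qquad w_{ab}\ge4\gamma,\tag{8}$$

*where $\Psi_0$ is a nonnegative quadratic polynomial. Thus minimizers exist, and each has the form $\mathbf g_U+\mathbf U\boldsymbol\Delta\mathbf U^*$ with $\boldsymbol\Delta$ constant and diagonal.*

**Proof.** By (6), $DC=\mathcal M\mathbf g_U+\mathbf U^{\otimes4}DC_s$. Since $\mathbf U^{\otimes4}$ is an isometry,

$$\Psi(\mathbf g)=\|DC_s-(\mathbf h_{[1]}-\mathbf h_{[2]})C_s\|^2 .$$

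By (A1), $C_s$ vanishes unless every index occurs an even number of times. Its remaining entries are $\kappa_a=E\{s_a^4\}-3$ and $c_{ab}=\operatorname{Cov}(s_a^2,s_b^2)$, $a\ne b$. The array $DC_s$ and the contribution of $\boldsymbol\Delta$ are supported on these even quadruples. Together they give $\Psi_0$.

The entry $h_{ab}=h_{ba}$, $a\ne b$, contributes only to quadruples in which exactly $a$ and $b$ occur an odd number of times. Different pairs therefore contribute to disjoint sets of entries. For $d\ne a,b$, the possibly nonzero entries, up to sign, are:

| Quadruples | Entry |
|---|---|
| $(a,b,d,d)$, $(b,a,d,d)$ | $h_{ab}(c_{ad}-c_{bd})$ |
| first two indices $\{a,d\}$, last two $\{b,d\}$ (four orders) | $h_{ab}c_{bd}$ |
| first two indices $\{b,d\}$, last two $\{a,d\}$ (four orders) | $h_{ab}c_{ad}$ |
| $(a,b,b,b)$, $(b,a,b,b)$ | $h_{ab}(\kappa_b-c_{ab})$ |
| $(a,b,a,a)$, $(b,a,a,a)$ | $h_{ab}(\kappa_a-c_{ab})$ |

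Each shift class of unordered pairs corresponds to two classes of ordered pairs. Summing squares gives (8) with

$$w_{ab}=(\kappa_a-c_{ab})^2+(\kappa_b-c_{ab})^2+\sum_{d\ne a,b}\big[(c_{ad}-c_{bd})^2+2c_{ad}^2+2c_{bd}^2\big].$$

If $a=(i,t)$ and $\tau\ge1$, at least one of $(i,t\pm\tau)$ differs from $b$. So $\sum_{d\ne a,b}c_{ad}^2\ge\gamma$. The same holds with $a$ and $b$ exchanged, and $w_{ab}\ge4\gamma$ follows. □

This curvature bound depends only on the square autocorrelations. It is unaffected by the mixing filter, the kurtoses and the dependence between sources.

### 2.4. Learning algorithm

The inputs are a Hermitian estimate $\hat{\mathbf S}$ of the spectrum and a symmetric estimate $\hat C_x$ of the cumulant array $C_x$ of $\mathbf x$, both with real coefficients.

1. *Whiten.* Put $\hat{\mathbf V}=\hat{\mathbf S}^{-1/2}$ and $\hat C=\hat{\mathbf V}^{\otimes4}\hat C_x$. Define $\hat{\mathcal M}$ from $\hat C$ as in (7).

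2. *Iterate.* From any starting point in $\mathcal G$, repeat $k$ times
$$\mathbf g\leftarrow\mathbf g+\mu\,\hat{\mathcal M}^*(D\hat C-\hat{\mathcal M}\mathbf g),\qquad \mu=\frac1{32\|\hat C\|_D^2}.\tag{9}$$

3. *Integrate.* Solve $\mathrm i\mathbf Y'(\omega)=\mathbf g(\omega)\mathbf Y(\omega)$ with $\mathbf Y(0)=\mathbf I$. Write the unitary matrix $\mathbf Y(2\pi)$ as $e^{-2\pi\mathrm i\boldsymbol\Lambda}$, with the spectrum of $\boldsymbol\Lambda$ in $(\lambda,\lambda+1)$. Here $\lambda\in[0,1)$ is chosen so that $e^{-2\pi\mathrm i\lambda}$ bisects a longest arc free of eigenvalues. Put $\tilde{\mathbf U}(\omega)=\mathbf Y(\omega)e^{\mathrm i\omega\boldsymbol\Lambda}$.

4. *Rotate.* Put $C'=(\tilde{\mathbf U}^*)^{\otimes4}\hat C$. With independent standard Gaussian weights $\zeta_{\tau uv}$, form the matrix
$$Z_{pq}=\sum_{\tau\ne0}\sum_{u,v}\zeta_{\tau uv}\,C'\big((p,0),(q,0),(u,\tau),(v,\tau)\big).$$
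Let $\hat{\mathbf Q}$ be an orthogonal matrix of its eigenvectors. Return the separating filter $\mathbf W=\hat{\mathbf Q}^{\mathrm T}\tilde{\mathbf U}^*\hat{\mathbf V}$.

Step 3 produces a real filter. Indeed, $\mathbf Y(-\omega)=\overline{\mathbf Y(\omega)}$ and $\mathbf Y(\omega+2\pi)=\mathbf Y(\omega)\mathbf Y(2\pi)$. Hence $\mathbf Y(2\pi)$ is symmetric, $\boldsymbol\Lambda$ is real symmetric, and $\tilde{\mathbf U}$ is periodic with real coefficients.

### 2.5. Convergence analysis

**Theorem 4.** *Let (A1) and (B1)–(B3) hold, with no twins. Fix a starting point and $\delta>0$. There are constants $K$, $\varepsilon_0>0$ and $q<1$, depending on these and on the model, with the following property. Suppose that*

$$\|\hat{\mathbf S}-\mathbf S\|_{\mathcal H}+\|\hat C_x-C_x\|_D\le\varepsilon\le\varepsilon_0,\qquad k\varepsilon\le1 .$$

*Then, with probability at least $1-\delta$ over the weights, there are a signed permutation $\boldsymbol\Pi$ and an integer diagonal matrix $\mathbf N$ such that*

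$$\sup_\omega\big\|\mathbf W(\omega)\mathbf A(\omega)-\boldsymbol\Pi e^{\mathrm i\omega\mathbf N}\big\|\le K(q^k+\varepsilon).\tag{10}$$

**Proof.** The value of $K$ may change from line to line. By the holomorphic functional calculus, $\mathbf S\mapsto\mathbf S^{-1/2}$ is locally Lipschitz in $\mathcal H$. Equations (5) and (6) then give

$$\|\hat C-C\|_D\le K\varepsilon,\qquad\|\hat{\mathcal M}-\mathcal M\|\le K\varepsilon.$$

Choose $\varepsilon_0$ so that $\|\hat C\|_D^2/\|C\|_D^2\in[1/2,2]$. By (5), both $\mu\mathcal M^*\mathcal M$ and $\mu\hat{\mathcal M}^*\hat{\mathcal M}$ lie between zero and the identity.

*Iteration.* Fix a minimizer $\mathbf g_*$ of (7), and let $\mathbf e_j$ be the $j$th iterate minus $\mathbf g_*$. Since $\mathcal M^*(DC-\mathcal M\mathbf g_*)=0$,

$$\mathbf e_{j+1}=(I-\mu\hat{\mathcal M}^*\hat{\mathcal M})\mathbf e_j+\mathbf r,\qquad\|\mathbf r\|\le K\varepsilon .$$

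Hence $\|\mathbf e_j\|\le\|\mathbf e_0\|+Kj\varepsilon\le K$ for $j\le k$.

Let $P$ be the orthogonal projection whose kernel consists of the filters $\mathbf U\boldsymbol\Delta\mathbf U^*$ with $\boldsymbol\Delta$ constant and diagonal. By (8), $\mathcal M^*\mathcal M$ commutes with $P$ and is at least $4\gamma$ on its range. Therefore

$$\|P\mathbf e_{j+1}\|\le q\|P\mathbf e_j\|+K\varepsilon,\qquad q=1-\frac{\gamma}{16\|C\|_D^2}.$$

Put $\eta=q^k+\varepsilon$. We may assume that $\eta$ is small, since the left side of (10) is always bounded. The last iterate $\mathbf g$ is within $K\eta$ of $\mathbf g^\circ=\mathbf g_U+\mathbf U\boldsymbol\Delta\mathbf U^*$ for some diagonal $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le K$.

*Integration.* Put $\mathbf Q=\mathbf U(0)$, a real orthogonal matrix. The differential equation with coefficient $\mathbf g^\circ$ has the solution

$$\mathbf Y_0(\omega)=\mathbf U(\omega)e^{-\mathrm i\omega\boldsymbol\Delta}\mathbf Q^{\mathrm T}.$$

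Both $\mathbf Y$ and $\mathbf Y_0$ are unitary, and $(\mathbf Y_0^*\mathbf Y)'=-\mathrm i\mathbf Y_0^*(\mathbf g-\mathbf g^\circ)\mathbf Y$. So they differ by at most $K\eta$ on $[0,2\pi]$.

The cut of the logarithm is at angular distance at least $\pi/n$ from the spectrum of $\mathbf Y(2\pi)$. The same branch applied to $\mathbf Y_0(2\pi)$ gives $\mathbf Q(\boldsymbol\Delta-\mathbf N)\mathbf Q^{\mathrm T}$ for an integer diagonal $\mathbf N$ with $\|\mathbf N\|\le K$. By the Cauchy integral formula this matrix is within $K\eta$ of $\boldsymbol\Lambda$. Consequently,

$$\sup_\omega\|\tilde{\mathbf U}(\omega)^*\mathbf U(\omega)-\mathbf Qe^{\mathrm i\omega\mathbf N}\|\le K\eta.\tag{11}$$

*Rotation.* By (11), $C'$ is within $K\eta$, in the norm $\|\cdot\|$, of the cumulant array of $\mathbf Q\tilde{\mathbf s}$, where $\tilde s_i(t)=s_i(t+N_{ii})$. Let $\tilde c_{il}$ be the square correlations of $\tilde{\mathbf s}$. For that exact array, step 4 gives $\mathbf Q\operatorname{diag}(z_i)\mathbf Q^{\mathrm T}$ with

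$$z_i=\sum_{\tau\ne0}\sum_{u,v,l}\zeta_{\tau uv}Q_{ul}Q_{vl}\,\tilde c_{il}(\tau).$$

For $i\ne j$, the difference $z_i-z_j$ is Gaussian with variance

$$\sum_{\tau\ne0}\sum_l\big(\tilde c_{il}(\tau)-\tilde c_{jl}(\tau)\big)^2.$$

This is positive because (4) fails. It is bounded away from zero because only finitely many $\mathbf N$ are possible. The error in $\mathbf Z$ has mean squared Frobenius norm at most $K\eta^2$.

Thus, with probability at least $1-\delta$, all eigenvalue gaps exceed $1/K$ and the error is at most $K\eta$. Eigenvector perturbation gives $\|\hat{\mathbf Q}^{\mathrm T}\mathbf Q-\boldsymbol\Pi\|\le K\eta$. Together with (11) and the bound on $\hat{\mathbf V}-\mathbf V$, this proves (10). □

The deconvolution bound (11) holds even when there are twins. Their absence is used only in the last step.

**Corollary 2.** *In addition to the model assumptions of Theorem 4, let $\mathbf A_\tau$ decay exponentially. Let the sources be geometrically strongly mixing, with a finite moment of order greater than eight. From $T$ observations, estimate the covariances and cumulants of time span at most $\ell=\lceil\log^2T\rceil$ by sample moments, set the others to zero, and take $k=\ell$. Then the left side of (10) is $O_P(T^{-1/2}\log^6T)$.*

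**Proof.** Davydov's inequality [5] states that $|\operatorname{Cov}(X,Y)|\le K\alpha^{1-2/p}\|X\|_p\|Y\|_p$ for $p>2$, where $\alpha$ is the strong mixing coefficient between $X$ and $Y$. It shows that $c_{ij}(\tau)$ decays exponentially. It also shows that the time average of a product of at most four source samples with span $m$ has variance at most $K(1+m)/T$.

Expanding (1) and applying Minkowski's inequality, each sample moment used has mean squared error $O(\ell/T)$. There are $O(\ell^3)$ entries, with weights $O(\ell^2)$ in the squared norms. The omitted entries contribute $O(e^{-c\ell})$ for some $c>0$. Hence $\varepsilon=O_P(\ell^3T^{-1/2})$. Since $q^\ell=o(T^{-1/2})$ and $\ell\varepsilon\to0$ in probability, Theorem 4 applies. □

## 3. Examples

### 3.1. Artificial signals with square autocorrelation

The test signals of [19] are Gaussian first-order autoregressions with coefficient $0.9$, multiplied by independent random signs. After normalization,

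$$\kappa_a=0,\qquad c_{ii}(\tau)=2(0.81)^{|\tau|},\qquad\gamma\approx7.63 .$$

We may also let the underlying innovations have any nonsingular correlation matrix $(r_{ij})$. The sources are then dependent, with $c_{ij}(\tau)=2r_{ij}^2(0.81)^{|\tau|}$. Comparing large positive and negative lags shows that twins would require $r_{ij}^2=1$.

Corollary 2 therefore applies to every square FIR or ARMA mixing filter with no zeros or poles on the unit circle. The sources are both separated and deconvolved, although they are identically distributed, have zero kurtosis and may have strongly correlated energies.

### 3.2. Signals that realize each group

Let $\Gamma$ be a group in (2) of rank $n\ge2$, written in an orthonormal basis of roots. Choose linearly independent unit vectors $\mathbf p_1,\ldots,\mathbf p_n$ sufficiently close to a unit vector with trivial stabilizer. Put a probability law on the union of their orbits, with point masses that are constant on each orbit and differ between orbits.

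An orthogonal map preserving this law can be composed with an element of $\Gamma$ so that it fixes $\mathbf p_1$. It then fixes each $\mathbf p_j$, the only point of that orbit near $\mathbf p_1$. So the orthogonal symmetry group of the law is exactly $\Gamma$. For $\Gamma=O(n)$, including $A_1=O(1)$, use the uniform law on the sphere.

Let $\boldsymbol\xi(t)$ be i.i.d. with this law. Let $v(t)\in\{1,2\}$ be an independent, stationary, mixing Markov chain with positive autocorrelation, and put $\mathbf s(t)=v(t)\boldsymbol\xi(t)$. Conditions (A1) and (A2) hold, and every source has square autocorrelation.

The covariance of $\mathbf s(0)$ is scalar, so its linear symmetries are orthogonal. They also preserve the law of $\mathbf s(0)/\|\mathbf s(0)\|$. Theorem 1 therefore has a single set $J$, with $\Gamma_J=\Gamma$.

For $D_4$, every root outside the coordinate axes is parallel to some $(\pm1,\pm1,\pm1,\pm1)$. Hence the number four in Theorem 2 cannot be lowered.

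### 3.3. Periodically modulated signals

Multiply Gaussian white noise by an amplitude that alternates between one and two, with a random phase. The result is sign-symmetric, stationary and ergodic, and it has square autocorrelation. Yet every all-pass filter supported on even lags preserves its law. Thus (A2) cannot be weakened to ergodicity.

## 4. Concluding remarks

For stationary, totally ergodic, sign-symmetric sources, invertible convolutive BSS needs no independence assumption. Any temporal dependence in each source removes the filtering ambiguity, apart from delays. In this sense the form of the nonlinearity is irrelevant to identifiability. The only obstructions are an independent Gaussian white source and an exact reflection symmetry among at most four samples of distinct sources.

The algorithm needs more than identifiability does: fourth moments, decaying square correlations, a smooth square filter, square autocorrelation in every source and no twins. Its analysis uses sign symmetry only through the pattern of second and fourth cumulants. The results are theoretical, and no numerical experiments are reported. Sensor noise, general asymmetric sources and mixtures with fewer sensors than sources are not covered.
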